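\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathrm{E}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\ran{\mathrm{ran}}
\def\cran{\overline{\mathrm{ran}}}
\def\Gcal{\mathcal G}
\def\Hcal{\mathcal H}
\def\Scal{\mathcal S}
\def\Op{\mathcal O_p}
\def\SIR{\mathrm{SIR}}
\def\SIRD{\mathrm{SIR,D}}
\def\eop{\hfill$\Box$}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\large\bf SHORT PROOFS FOR SLICED INVERSE REGRESSION\\[2pt] IN METRIC SPACES}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Virta, Lee and Li (2022) showed that the closed range of their metric sliced inverse regression operator lies in the central class. We prove this in one paragraph, by recognizing each function in the range as a conditional expectation given the predictor, plus a constant. The proof uses neither orthogonal complements of the central class nor relative universality, and it drops two of the original hypotheses. We also obtain the convergence rate of the estimator from a single algebraic identity, valid for every ridge sequence tending to zero. Both arguments extend to a discrete response in a few lines. An example shows that one of the dropped hypotheses can fail in a simple Gaussian kernel model.
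\end{quotation}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a summary that retains all its information about a response $Y$. In sliced inverse regression (SIR; Li, 1991), the summary consists of a few linear combinations of $X$. In nonlinear SDR (Li, Artemiou and Li, 2011; Lee, Li and Chiaromonte, 2013; Li and Song, 2017), it consists of functions satisfying
\[
Y\indep X\mid f_1(X),\ldots,f_d(X).
\]
Virta, Lee and Li (2022), henceforth VLL, let both variables take values in metric spaces, and defined an operator $\Lambda_{\SIR}$ on a reproducing kernel Hilbert space (RKHS). Their main theorem is that this operator is unbiased: every function in the closure of its range is measurable with respect to the smallest sufficient $\sigma$-field. They also gave the convergence rate of a ridge estimator, and versions of both results for a discrete response.

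Their proof of unbiasedness shows that the orthogonal complement of the central class lies in the null space of $\Lambda_{\SIR}^*$. This takes three ingredients. The first is a pair of lemmas expressing conditional moments given $Y$ through operators. The second is Theorem 13.3 of Li (2018), on what is called relative universality, which is used to pass from RKHS functions measurable for a sub-$\sigma$-field to all square-integrable functions measurable for it. The third is an additional density hypothesis, needed because the argument reaches only part of the orthogonal complement.

In this article, we give a proof that needs none of the three. A function $f$ in the range of $\Lambda_{\SIR}$ solves the normal equation for regressing some $g(Y)$ on $X$. So $f(X)$ is $\E\{g(Y)\mid X\}$ plus a constant, and this is measurable for every sufficient $\sigma$-field. We also shorten the proof of the rate: comparing each ridge factor with a polynomial in the ridge parameter removes the population resolvents and the separate analysis of the bias. We thereby prove all four theorems of VLL, under the same or weaker hypotheses and from textbook facts only.

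Our arguments draw on earlier work. That the normal equation identifies a conditional expectation is well known; see Fukumizu, Bach and Jordan (2004), Li and Song (2017, Proposition 1), Klebanov, Schuster and Sullivan (2020), and Choi, Tang and Li (2026, Lemma 2.3). Lemma 2(a) of VLL is this fact with $X$ and $Y$ exchanged, and we reprove it by the same density argument. Our point is that, applied on the predictor side, it is the entire proof. Lee et al.\ (2013, Theorem 2 and Proposition 3) treated the $L_2$ analogue, again by orthogonal complements, and Yin and Li (2011) used families of forward regressions in linear SDR. The closest later work is Li, Jones and Artemiou (2025). As we recall its abstract, it reports a gap in the relative universality argument and repairs it through a notion of $\epsilon$-measurability. We have not seen its full text. Its result, as restated for Euclidean data by Choi et al.\ (2026, Theorem 2.6), already omits the additional density hypothesis, so we claim the shorter proof and not priority for that omission.

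The rate goes back to Li and Song (2017), and Choi et al.\ (2026) sharpened it for the regression operator under eigenvalue decay. Inserting a deterministic comparison element into a regularized equation is a standard device (Engl, Hanke and Neubauer, 1996; Smale and Zhou, 2007). The inequality with which we handle the product of two ridge factors reflects the fact that correlation operators are contractions (Baker, 1973; Fukumizu, Bach and Gretton, 2007).

Section 2 fixes the framework, and Section 3 states the unbiasedness theorems. Section 4 recalls the estimators, and Section 5 gives their rates. Section 6 contains the example. The proofs are in Appendix A.

\section{Framework for Nonlinear SDR}

Let $X$ and $Y$ be Borel random elements of two separable metric spaces, with laws $P_X$ and $P_Y$. As in Lee et al.\ (2013), sub-$\sigma$-fields and measurability with respect to them are understood up to null sets.

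\begin{definition}
A $\sigma$-field $\Gcal\subseteq\sigma(X)$ is \emph{sufficient} if $Y\indep X\mid\Gcal$. The smallest one is the \emph{central $\sigma$-field} $\Gcal_{Y\mid X}$.
\end{definition}

\noindent
It exists when the conditional laws of $X$ given $Y$ are dominated by a $\sigma$-finite measure (Lee et al., 2013, Theorem 1), which we assume, as VLL do. We use only its sufficiency, which says that, for integrable $g(Y)$,
\begin{equation}\label{eq:suff}
\E\{g(Y)\mid X\}=\E\{g(Y)\mid\Gcal_{Y\mid X}\}\quad\text{almost surely}.
\end{equation}

Let $\kappa_X,\kappa_Y$ be measurable positive semi-definite kernels, with real RKHSs $\Hcal_X^0,\Hcal_Y^0$. VLL take the kernels to be functions of the distances, but their form plays no role here.

\begin{assumption}\label{a:moment}
The variables $\kappa_X(X,X)$ and $\kappa_Y(Y,Y)$ are integrable.
\end{assumption}

\noindent
Since $f(x)^2\le\kappa_X(x,x)\|f\|^2$, the map $f\mapsto f(X)$ is then continuous from $\Hcal_X^0$ to $L_2(P)$, and likewise for $Y$. Hence
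\[
\langle f,\Sigma_{XY}g\rangle=\cov\{f(X),g(Y)\},\qquad f\in\Hcal_X^0,\ g\in\Hcal_Y^0,
\]
defines a bounded operator. We define $\Sigma_{XX}$, $\Sigma_{YY}$ and $\Sigma_{YX}=\Sigma_{XY}^*$ in the same way, and put $\Hcal_X=\ker(\Sigma_{XX})^\perp$ and $\Hcal_Y=\ker(\Sigma_{YY})^\perp$. The two null spaces consist of the almost surely constant functions, so the four operators vanish on them and take values in $\Hcal_X$ or $\Hcal_Y$. They are therefore the operators of VLL extended by zero, with the same ranges and norms.

\begin{definition}
The \emph{central class} is $\Scal_{Y\mid X}=\{f\in\Hcal_X: f(X)\text{ is }\Gcal_{Y\mid X}\text{-measurable}\}$.
\end{definition}

For a bounded operator $L$, let $L^\dagger:\ran(L)\to\ker(L)^\perp$ be the inverse of its restriction to $\ker(L)^\perp$. For bounded operators $L,M$ into the same Hilbert space,
\begin{equation}\label{eq:douglas}
\ran(M)\subseteq\ran(L)\quad\Longrightarrow\quad L^\dagger M\text{ is bounded and }LL^\dagger M=M
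\end{equation}
(Douglas, 1966). Indeed, $L^\dagger M$ is defined everywhere, and its graph $\{(u,v):Lv=Mu,\ v\perp\ker(L)\}$ is closed. An unmarked norm of an operator is the operator norm, and $(a\otimes b)g=\langle b,g\rangle a$.

\section{Unbiasedness of Metric Sliced Inverse Regression}

We state the population results first for a general response, then for a discrete one.

\subsection{Metric response}

The operator of VLL is
\[
\Lambda_{\SIR}=(\Sigma_{XX}^\dagger\Sigma_{XY})(\Sigma_{YY}^\dagger\Sigma_{YX}).
\]
Two further conditions are needed.

\begin{assumption}\label{a:dense}
For each $w\in L_2(P_X)$, there are $h_j\in\Hcal_X$ with $\var\{w(X)-h_j(X)\}\to0$.
\end{assumption}

\begin{assumption}\label{a:range}
The inclusions $\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX})$ and $\ran(\Sigma_{YX})\subseteq\ran(\Sigma_{YY})$ hold.
\end{assumption}

\noindent
Assumptions \ref{a:moment} and \ref{a:range} are those of VLL with the same numbers. Assumption \ref{a:dense} is the predictor half of their Assumption 2.

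\begin{theorem}\label{t:main}
Under Assumptions \ref{a:moment} to \ref{a:range}, $\Lambda_{\SIR}$ is bounded and $\cran(\Lambda_{\SIR})\subseteq\Scal_{Y\mid X}$.
\end{theorem}

\noindent
This contains Theorem 1 of VLL, which also requires the analogue of Assumption \ref{a:dense} for $Y$, and their Assumption 4:
\begin{equation}\label{eq:extra}
\ran(\Sigma_{XX})\cap\Scal_{Y\mid X}^\perp\ \text{ is dense in }\ \Scal_{Y\mid X}^\perp,
\end{equation}
with complements taken in $\Hcal_X$. Section 6 shows that \eqref{eq:extra} is a real restriction.

\subsection{Discrete response}

Let $Y$ take values in $\{1,\ldots,K\}$, with $\pi_k=P(Y=k)>0$. Define $\gamma_k\in\Hcal_X$ by $\langle\gamma_k,h\rangle=\E\{h(X)\mid Y=k\}-\E\{h(X)\}$, and set
\[
\Gamma=\sum_{k=1}^K\pi_k\,\gamma_k\otimes\gamma_k,\qquad \Lambda_{\SIRD}=\Sigma_{XX}^\dagger\Gamma .
\]
In place of Assumption \ref{a:range}, we use Assumption 5 of VLL.

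\begin{assumption}\label{a:rangeD}
The inclusion $\ran(\Gamma)\subseteq\ran(\Sigma_{XX})$ holds.
\end{assumption}

\begin{theorem}\label{t:mainD}
Under Assumptions \ref{a:moment}, \ref{a:dense} and \ref{a:rangeD}, $\Lambda_{\SIRD}$ is bounded and $\cran(\Lambda_{\SIRD})\subseteq\Scal_{Y\mid X}$.
\end{theorem}

\section{Sample Estimators}

Let $\E_n$ denote the average over $n$ independent copies of $(X,Y)$, and write $\phi=\kappa_X(\cdot,X)$ and $\psi=\kappa_Y(\cdot,Y)$. The sample cross-covariance operator is
\[
\hat\Sigma_{XY}=\E_n(\phi\otimes\psi)-\E_n\phi\otimes\E_n\psi ,
\]
and $\hat\Sigma_{XX}$, $\hat\Sigma_{YY}$, $\hat\Sigma_{YX}$ are analogous. For a discrete response, let $J_k$ be the indicator of $\{Y=k\}$, and put
\[
\hat\gamma_k=\frac{\E_n(J_k\phi)}{\E_nJ_k}-\E_n\phi,\qquad
\hat\Gamma=\sum_{k}(\E_nJ_k)\,\hat\gamma_k\otimes\hat\gamma_k ,
\]
omitting empty classes. Given a ridge parameter $\tau>0$, let $S=\hat\Sigma_{XX}+\tau I$ and $T=\hat\Sigma_{YY}+\tau I$. The estimators analyzed by VLL are
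\[
\hat\Lambda_{\SIR}=S^{-1}\hat\Sigma_{XY}T^{-1}\hat\Sigma_{YX},\qquad
\hat\Lambda_{\SIRD}=S^{-1}\hat\Gamma .
\]
We bound their errors on all of $\Hcal_X^0$, which implies the same bounds on $\Hcal_X$.

\section{Convergence Rates}

Throughout this section, $\tau=\tau_n$ is any positive sequence tending to zero. The following conditions are Assumptions 7 to 9 of VLL.

\begin{assumption}\label{a:fourth}
Both kernels are continuous, and $\kappa_X(X,X)$ and $\kappa_Y(Y,Y)$ are square integrable.
\end{assumption}

\begin{assumption}\label{a:source}
The inclusions $\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX}^2)$ and $\ran(\Sigma_{YX})\subseteq\ran(\Sigma_{YY}^2)$ hold.
\end{assumption}

\begin{theorem}\label{t:rate}
Under Assumptions \ref{a:fourth} and \ref{a:source},
\[
\|\hat\Lambda_{\SIR}-\Lambda_{\SIR}\|=\Op(\delta_n),\qquad\text{where }\ \delta_n=\tau+\frac1{\tau\sqrt n}.
\]
\end{theorem}

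For a discrete response, the corresponding condition is their Assumption 10.

\begin{assumption}\label{a:sourceD}
The inclusion $\ran(\Gamma)\subseteq\ran(\Sigma_{XX}^2)$ holds.
\end{assumption}

\begin{theorem}\label{t:rateD}
Under Assumptions \ref{a:fourth} and \ref{a:sourceD}, $\|\hat\Lambda_{\SIRD}-\Lambda_{\SIRD}\|=\Op(\delta_n)$.
\end{theorem}

\noindent
These are Theorems 3 and 4 of VLL. Their proof of the former bounds the error of each of the two ridge factors by $\Op(\delta_n)$. Multiplying gives $\Op(\delta_n+\delta_n^2)$, which is the stated rate when $\tau\sqrt n$ stays away from zero. That is the case of statistical interest, but the statement has no such restriction, and our proof needs none.

\section{An Example}

We close with a model that is covered by Theorem \ref{t:main} but not by its original version. Let $X$ take values in $\mathbb R$ and be uniform on $[-1,2]$. Let $Y$ take values in $\{1,2\}$, with $P(Y=1\mid X)=\exp(-X^2)$. Use the kernel $\exp\{-(s-t)^2\}$ on both spaces.

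\begin{proposition}\label{p:example}
This model satisfies Assumptions \ref{a:moment} to \ref{a:range}, and the analogue of Assumption \ref{a:dense} for $Y$. However, $\Scal_{Y\mid X}^\perp\neq\{0\}$ and $\ran(\Sigma_{XX})\cap\Scal_{Y\mid X}^\perp=\{0\}$, so \eqref{eq:extra} fails.
\end{proposition}

\noindent
Here the argument by orthogonal complements reaches only the zero function. The proposition is not used in the proofs of the theorems.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{t:main}}:
Both factors of $\Lambda_{\SIR}$ are bounded by \eqref{eq:douglas}. Let $f=\Lambda_{\SIR}u$ and $g=\Sigma_{YY}^\dagger\Sigma_{YX}u$. Then $f\in\Hcal_X$ and $\Sigma_{XX}f=\Sigma_{XY}g$, so
\begin{equation}\label{eq:normal}
\cov\{h(X),\,f(X)-g(Y)\}=0\quad\text{for all }h\in\Hcal_X .
\end{equation}
Conditioning on $X$ shows that $W=f(X)-\E\{g(Y)\mid X\}$ is also uncorrelated with every $h(X)$. As $W$ is a square-integrable function of $X$, Assumption \ref{a:dense} gives $\var(W)=\lim_j\cov\{h_j(X),W\}=0$. By \eqref{eq:suff},
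\[
f(X)=\E(W)+\E\{g(Y)\mid\Gcal_{Y\mid X}\}\quad\text{almost surely},
\]
and so $f\in\Scal_{Y\mid X}$. Finally, $\Scal_{Y\mid X}$ is closed, because $f\mapsto f(X)$ is continuous into $L_2(P)$, where the $\Gcal_{Y\mid X}$-measurable variables form a closed subspace.
\eop

\bigskip
\noindent\textbf{Proof of Theorem \ref{t:mainD}}:
Boundedness follows from \eqref{eq:douglas}. Let $f=\Lambda_{\SIRD}u$ and $g(k)=\langle\gamma_k,u\rangle$. For $h\in\Hcal_X$,
\[
\cov\{h(X),f(X)\}=\langle h,\Gamma u\rangle=\sum_k\pi_k\,g(k)\langle\gamma_k,h\rangle=\cov\{h(X),g(Y)\}.
\]
This is \eqref{eq:normal}, and the rest of the preceding proof applies unchanged.
\eop

\bigskip
\noindent\textbf{Proof of Theorem \ref{t:rate}}:
Probability enters only through the following standard lemma.

\begin{lemma}\label{l:rootn}
Under Assumption \ref{a:fourth}, the operators $\hat\Sigma_{XX}$, $\hat\Sigma_{XY}$, $\hat\Sigma_{YX}$, $\hat\Sigma_{YY}$ and, for a discrete response, $\hat\Gamma$ are within $\Op(n^{-1/2})$ of their population versions in norm.
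\end{lemma}

\begin{proof}
Continuous kernels on separable metric spaces have continuous feature maps and separable RKHSs. For a square-integrable random element $Z$ of a separable Hilbert space, independence gives $\E\|\E_nZ-\E Z\|^2=n^{-1}\E\|Z-\E Z\|^2$. This applies to $\phi$, $\psi$, $J_k$ and $J_k\phi$. It also applies to the tensor products in the Hilbert--Schmidt norm, since, for instance, $\E\|\phi\otimes\psi\|_{\mathrm{HS}}^2=\E\{\kappa_X(X,X)\kappa_Y(Y,Y)\}<\infty$. Each of the five estimators is formed from these averages by sums, bounded bilinear products and division by $\E_nJ_k$, whose mean $\pi_k$ is positive. It is thus a function of the averages that is Lipschitz near their means, and its value at the means is the population operator.
\end{proof}

By \eqref{eq:douglas}, $\Sigma_{XY}=\Sigma_{XX}^2C$ and $\Sigma_{YX}=\Sigma_{YY}^2D$ with $C,D$ bounded, so that $\Lambda_{\SIR}=(\Sigma_{XX}C)(\Sigma_{YY}D)$. Put
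\[
A=(\Sigma_{XX}-\tau I)C,\qquad B=(\Sigma_{YY}-\tau I)D .
\]
These stay bounded as $\tau\to0$, and $\|AB-\Lambda_{\SIR}\|=\mathcal O(\tau)$. The identity $(\Sigma+\tau I)(\Sigma-\tau I)=\Sigma^2-\tau^2I$ gives the residuals
\begin{equation}\label{eq:resid}
\begin{aligned}
U&:=\hat\Sigma_{XY}-SA=(\hat\Sigma_{XY}-\Sigma_{XY})-(\hat\Sigma_{XX}-\Sigma_{XX})A+\tau^2C,\\
V&:=\hat\Sigma_{YX}-TB=(\hat\Sigma_{YX}-\Sigma_{YX})-(\hat\Sigma_{YY}-\Sigma_{YY})B+\tau^2D .
\end{aligned}
\end{equation}
By Lemma \ref{l:rootn}, both have norm $\Op(n^{-1/2}+\tau^2)=\Op(\tau\delta_n)$. Substituting first $\hat\Sigma_{YX}=TB+V$ and then $\hat\Sigma_{XY}=SA+U$ yields
\begin{equation}\label{eq:identity}
\hat\Lambda_{\SIR}=AB+S^{-1}UB+(S^{-1}\hat\Sigma_{XY}T^{-1})V .
\end{equation}
It remains to see that $S^{-1}$ and $S^{-1}\hat\Sigma_{XY}T^{-1}$ have norm at most $1/\tau$. For the first, this follows from $S\ge\tau I$. For the second, note that
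\[
4\tau\langle f,\hat\Sigma_{XX}f\rangle=\|Sf\|^2-\|(\hat\Sigma_{XX}-\tau I)f\|^2\le\|Sf\|^2,
\]
and likewise for $T$. The Cauchy--Schwarz inequality for sample covariances then gives
\[
|\langle f,\hat\Sigma_{XY}g\rangle|\le\langle f,\hat\Sigma_{XX}f\rangle^{1/2}\langle g,\hat\Sigma_{YY}g\rangle^{1/2}\le\frac{\|Sf\|\,\|Tg\|}{4\tau}.
\]
Taking $f=S^{-1}u$ and $g=T^{-1}v$ for unit vectors $u,v$, we get $\|S^{-1}\hat\Sigma_{XY}T^{-1}\|\le1/(4\tau)$. The last two terms of \eqref{eq:identity} are therefore $\Op(\delta_n)$, as required.
\eop

\bigskip
\noindent\textbf{Proof of Theorem \ref{t:rateD}}:
Write $\Gamma=\Sigma_{XX}^2C$ with $C$ bounded, so that $\Lambda_{\SIRD}=\Sigma_{XX}C$. Put $A=(\Sigma_{XX}-\tau I)C$ and $U=\hat\Gamma-SA$. The first line of \eqref{eq:resid} holds with $\hat\Gamma,\Gamma$ in place of $\hat\Sigma_{XY},\Sigma_{XY}$, so $\|U\|=\Op(\tau\delta_n)$. Hence $\hat\Lambda_{\SIRD}-\Lambda_{\SIRD}=S^{-1}U-\tau C$ has norm $\Op(\delta_n)$.
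\eop

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:example}}:
Let $p(x)=\exp(-x^2)=\kappa_X(x,0)$. We use two standard facts. Members of the Gaussian RKHS on $\mathbb R$ are real analytic and vanish at infinity (Steinwart and Christmann, 2008, Section 4.4). Convolution with $p$ is injective on $L_1(\mathbb R)$, as the Fourier transform of $p$ has no zeros.

Assumption \ref{a:moment} is clear. By the first fact, the only almost surely constant member of $\Hcal_X^0$ is zero, so $\Hcal_X=\Hcal_X^0$. If $w\in L_2(P_X)$ is orthogonal to every $\kappa_X(\cdot,t)$, then $p*(w1_{[-1,2]})=0$, so $w=0$. This gives Assumption \ref{a:dense}. The space $\Hcal_Y^0$ consists of all functions on $\{1,2\}$, which gives the density condition for $Y$, and also $\ran(\Sigma_{YX})\subseteq\Hcal_Y=\ran(\Sigma_{YY})$. Since $\E\{g(Y)\mid X\}=g(2)+\{g(1)-g(2)\}p(X)$, we have $\Sigma_{XY}g=\{g(1)-g(2)\}\Sigma_{XX}p$. Thus Assumption \ref{a:range} holds.

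The central $\sigma$-field is $\sigma\{p(X)\}=\sigma(|X|)$, so by analyticity $\Scal_{Y\mid X}$ consists of the even members of $\Hcal_X$. Reflection is a unitary involution of $\Hcal_X$. Hence $\Scal_{Y\mid X}^\perp$ consists of the odd members, among them $\kappa_X(\cdot,1)-\kappa_X(\cdot,-1)\ne0$.

For $m\in\Hcal_X$, the reproducing property gives $\Sigma_{XX}m=p*v$, where $v=\frac13[m-\E\{m(X)\}]1_{[-1,2]}$. If $p*v$ is odd, then $v$ is odd almost everywhere, by injectivity. As $v$ vanishes on $(-2,-1)$, it vanishes almost everywhere on $(1,2)$. Then $m$ is constant by analyticity, and $\Sigma_{XX}m=0$.
\eop

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Baker, C. R. (1973). Joint measures and cross-covariance operators. \emph{Trans. Amer. Math. Soc.} 186, 273--289.
\item Choi, C. F., Y. Tang and B. Li (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.
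\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17, 413--415.
\item Engl, H. W., M. Hanke and A. Neubauer (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\item Fukumizu, K., F. R. Bach and A. Gretton (2007). Statistical consistency of kernel canonical correlation analysis. \emph{J. Mach. Learn. Res.} 8, 361--383.
\item Fukumizu, K., F. R. Bach and M. I. Jordan (2004). Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. \emph{J. Mach. Learn. Res.} 5, 73--99.
\item Klebanov, I., I. Schuster and T. J. Sullivan (2020). A rigorous theory of conditional mean embeddings. arXiv:1912.00671.
\item Lee, K.-Y., B. Li and F. Chiaromonte (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. \emph{Ann. Statist.} 41, 221--249.
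\item Li, B. (2018). \emph{Sufficient Dimension Reduction: Methods and Applications with R}. CRC Press.
\item Li, B., A. Artemiou and L. Li (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} 39, 3182--3210.
\item Li, B., B. Jones and A. Artemiou (2025). On relative universality, regression operator, and conditional independence. Preprint.
\item Li, B. and J. Song (2017). Nonlinear sufficient dimension reduction for functional data. \emph{Ann. Statist.} 45, 1059--1095.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Smale, S. and D.-X. Zhou (2007). Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.} 26, 153--172.
\item Steinwart, I. and A. Christmann (2008). \emph{Support Vector Machines}. Springer.
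\item Virta, J., K.-Y. Lee and L. Li (2022). Sliced inverse regression in metric spaces. arXiv:2206.11511.
\item Yin, X. and B. Li (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. \emph{Ann. Statist.} 39, 3392--3416.
\end{list}

\end{document}
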